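\documentclass[preprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newcommand{\KL}{{\rm D_{KL}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Found in the Mean: A Short Route to the Stationary State of Closed-Loop Learning in Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An exponential family that is repeatedly refitted to its own samples collapses. Jangjoo, Marsili and Roudi found that a prior, or a single external data point per iteration, can prevent this, and they obtained the limiting diffusion and its stationary state from a saddle point analysis of the transition probability. We give a short proof of their result that never computes this probability. The condition defining the estimator is already an exact Langevin equation for the mean of the sufficient statistics. One use of the chain rule puts its generator in divergence form, from which both the stationary state and the relaxation to it follow.
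\end{abstract}

\maketitle

\textit{\textbf{Introduction}}--.
A model that is trained again and again on its own output performs a random walk in parameter space. Where does this walk end? In generative networks it often ends in \emph{model collapse}, a loss of diversity in the generated data~\cite{shumailov,alemohammad}. Jangjoo, Marsili and Roudi~\cite{JMR} answered the question for an Exponential Family (EF),
\begin{equation}
f(s|\theta)=e^{\theta\cdot\phi(s)}/Z(\theta),\qquad s\in\mathcal S,\quad\theta\in\mathbb R^D .
\end{equation}
Maximum Likelihood (ML) on self-generated data always collapses, whereas with a prior or external data the parameters may settle in an explicit stationary state.

Their derivation approximates the distribution of the new estimate by a quadratic expansion of the likelihood and a saddle point integration. A further expansion brings in the prior and the external data. The stationary state is then extracted from the Fokker-Planck equation through three identities for derivatives of the Fisher information. Making this route rigorous would lengthen it, since the cubic terms dropped from the exponent affect the drift at the order being computed.

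Here we replace these steps by two exact identities, Eqs.~\eqref{eq:step} and~\eqref{eq:div}. We need only the mean, the covariance and a fourth moment bound for a sum of independent variables, and we find the stationary state without differentiating the Fisher information.

The proof works with the mean of $\phi$, a choice that goes back to Wright's treatment of genetic drift~\cite{wright}. The closest earlier work is by Nakamura~\cite{nakamura}. In a model of cultural transmission, he wrote the Fokker-Planck equation of an EF in these coordinates with a linear drift, which corresponds to the case without a prior, and solved the zero current condition by an ansatz and Jacobi's formula. For conjugate priors, Eq.~\eqref{eq:step} is the classical linear update~\cite{DY}. The limiting process is known in sampling theory as the mirror Langevin diffusion~\cite{zhang,ahn}, and its reversibility is also known~\cite{kolesnikov,capdeville}. What shortens the argument is that retraining, with any prior, is exactly an implicit Euler step of this diffusion, driven by sampling noise. We rely on none of the results of these papers.

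We first state the result, then prove it for ML and in the general case. Appendices~\ref{appA} and~\ref{appB} apply the textbook theorems that link a generator to trajectories and to densities, which completes the proof. Appendix~\ref{appC} is a separate addition, showing that for log-concave priors the limits of long times and large samples can be exchanged.

\textit{\textbf{Retraining in EF}}--.
As in~\cite{JMR}, $\phi$ is bounded, so $\mathcal S$ is finite because $Z=\sum_se^{\theta\cdot\phi(s)}$ is. Also as in~\cite{JMR}, the Fisher information $J=\nabla^2_\theta\log Z$, which is the covariance of $\phi$, is invertible. The mean $\varphi=\nabla_\theta\log Z$ then maps $\mathbb R^D$ diffeomorphically onto the interior of the convex hull $K$ of $\phi(\mathcal S)$. We regard functions of $\theta$ also as functions of $\varphi$, with
\begin{equation}
\label{eq:chain}
\nabla_\theta=J\,\nabla_\varphi .
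\end{equation}
The model with mean $\varphi$ is the distribution of largest entropy with that mean. Its entropy $S(\varphi)$ is concave, with $\nabla_\varphi S=-\theta$. The maximum entropy description extends the family to the boundary of $K$, where $\theta$ diverges, and in this extended family ML always sets $\varphi$ equal to the sample mean of $\phi$~\cite{BN}.

Starting from $\theta_0$, each iteration has two steps.
\begin{description}
\item[1] Draw $\hat s^1,\dots,\hat s^M$ from $f(\cdot|\theta_t)$ and $\hat s^{M+1},\dots,\hat s^{M+m}$ from a fixed distribution $q$, all independently.
\item[2] Let $\theta_{t+1}$ be any maximizer of $p_0^u(\theta)\prod_{i=1}^{M+m}f(\hat s^i|\theta)$.
\end{description}
Here $u=0$ gives ML and $u=1$ gives maximum \emph{a posteriori} estimation. The regularity of the prior is left implicit in~\cite{JMR}. We assume that $0<p_0\le Ce^{C|\theta|}$ and that $\log p_0$ is continuously differentiable, up to a possible Lasso term $-\lambda\sum_a|\theta_a|$, whose kinks are handled in Appendix~\ref{appA}. If $u=1$ and no maximizer exists, the chain may be continued in any way. Throughout, $C$ denotes constants independent of $M$.

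Define
\begin{equation}
V(\theta)=m\,\KL(q|\theta)-u\log p_0(\theta),\qquad \rho=e^{-2V},
\end{equation}
where $\KL(q|\theta)=\sum_sq(s)\log[q(s)/f(s|\theta)]$. The result of~\cite{JMR} has three parts.

\textbf{(a) Collapse.} \emph{For $m=u=0$ and any $M$, $\varphi_t$ is a martingale. With probability one it freezes after finitely many steps, and the model is then uniform on $\{s:\phi(s)=\varphi_\infty\}$.}

\textbf{(b) Equation of motion.} \emph{For any $m$ and $u$, as $M\to\infty$ the process $\theta_{\lfloor M\tau\rfloor}$ converges in law to the solution of the It\^o equation}
\begin{equation}
\label{eq:sde}
d\theta=A\,d\tau+J^{-1/2}dW,\qquad A=-J^{-1}\nabla_\theta\Big[\tfrac12\log\det J+V\Big],
\end{equation}
\emph{where $W$ is a standard Wiener process and both processes are stopped on leaving an arbitrary ball around $\theta_0$.}

\textbf{(c) Stationary state.} \emph{The zero current solutions of the Fokker-Planck equation of~\eqref{eq:sde} are the multiples of $\rho$. If $1/c=\int\rho\,d\theta$ is finite, then from any initial distribution the solution converges in total variation to}
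\begin{equation}
\label{eq:pst}
p_{st}(\theta)=c\,p_0^{2u}(\theta)\,e^{-2m\KL(q|\theta)} .
\end{equation}
\emph{Otherwise the probability of every bounded set of parameters tends to zero.}

Equation~\eqref{eq:sde} can reach infinity in finite time. This is why the processes in (b) are stopped, and why (c) needs a boundary condition. In keeping with the zero current condition of~\cite{JMR}, we allow no flux at infinity. When infinity is not reached, (c) describes the law of the solution of Eq.~\eqref{eq:sde} with no such convention (see Appendix~\ref{appB}).

\textit{\textbf{Retraining under ML ($m=u=0$)}}--.
In this case $\varphi_{t+1}$ is the average of $M$ independent vectors with mean $\varphi_t$ and covariance $J(\varphi_t)$. So $\varphi_t$ is a martingale, as observed in~\cite{JMR}, and
\begin{equation}
\av{|\varphi_{t+1}|^2}-\av{|\varphi_t|^2}=\av{\tr J(\varphi_t)}/M .
\end{equation}
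The left side telescopes and $K$ is bounded, so $\sum_t\tr J(\varphi_t)<\infty$ almost surely. Since $\varphi_t$ takes finitely many values, $\tr J(\varphi_t)=0$ at some finite time. Then $\phi(s)=\varphi_t$ on the support of the model, and the chain no longer moves. Having maximal entropy, the model is uniform on this level set. This proves (a).

Bounded convergence gives $\av{\varphi_\infty}=\varphi_0$. A component that can only end at one of two values $\phi_a^\pm$ therefore ends at $\phi_a^+$ with probability $(\varphi_{a,0}-\phi_a^-)/(\phi_a^+-\phi_a^-)$. These are the absorption probabilities of the spin models in~\cite{JMR}.

\textit{\textbf{The general case and its continuous time limit}}--.
Consider one step $\theta\to\theta'$, and collect all of its randomness in
\[
\xi=\frac1M\sum_{i=1}^{M+m}\big[\phi(\hat s^i)-\av{\phi(\hat s^i)}\big],
\]
where averages are now at fixed $\theta$. The terms are independent and centered, so
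\begin{equation}
\label{eq:mom}
\av{\xi}=0,\qquad\av{\xi\xi^T}=J/M+O(M^{-2}),\qquad\av{|\xi|^4}=O(M^{-2}).
\end{equation}
Up to an additive constant, the logarithm of the objective in step~\textbf{2}, at a trial parameter $\eta$, is $M$ times
\[
F(\eta)=\eta\cdot(\varphi+\xi)-\log Z(\eta)-V(\eta)/M .
\]
The condition $\nabla F(\theta')=0$ is our first identity:
\begin{equation}
\label{eq:step}
\boxed{\;\varphi'=\varphi-\frac1M\nabla_\theta V(\theta')+\xi\;}
\end{equation}

To use it we need to know that $\theta'$ exists and stays near $\theta$. Let $\theta$ range over a compact set. The function $\log Z(\eta)-\log Z(\theta)-(\eta-\theta)\cdot\varphi$ is strictly convex in $\eta$, with minimum $0$ at $\eta=\theta$. It is therefore at least $\kappa|\eta-\theta|$ for $|\eta-\theta|\ge1$, with $\kappa>0$ uniform in $\theta$. For such $\eta$,
\[
F(\eta)-F(\theta)\le\big(|\xi|-\kappa+C/M\big)\,|\eta-\theta| .
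\]
Hence, if $|\xi|\le\kappa/2$ and $M$ is large, the maximum is attained and every maximizer has $|\theta'-\theta|<1$.

On this event $\nabla_\theta V(\theta')$ is bounded. For any $g$ that is bounded on $K$ and smooth in its interior, Taylor's formula and Eq.~\eqref{eq:step} give
\begin{equation}
\label{eq:taylor}
g(\varphi')-g(\varphi)=\Big[\xi-\frac1M\nabla_\theta V(\theta')\Big]\cdot\nabla_\varphi g+\frac12\,\xi\cdot(\nabla_\varphi^2g)\,\xi+O\big(|\xi|^3+M^{-3/2}\big).
\end{equation}
By the fourth moment bound, the event $|\xi|>\kappa/2$ contributes only $O(M^{-2})$ to the averages of $g$, $\xi$ and $\xi\xi^T$. Also, $\theta'\to\theta$ in probability by Eq.~\eqref{eq:step}. Averaging with Eq.~\eqref{eq:mom}, we obtain, uniformly on compact sets of $\theta$,
\begin{equation}
\label{eq:gen}
M\av{g(\varphi')-g(\varphi)}\;\longrightarrow\;Lg\equiv\tfrac12\tr(J\nabla_\varphi^2g)-\nabla_\theta V\cdot\nabla_\varphi g .
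\end{equation}
By the chain rule~\eqref{eq:chain}, the trace equals $\nabla_\theta\cdot\nabla_\varphi g$. This is our second identity:
\begin{equation}
\label{eq:div}
\boxed{\;Lg=\tfrac12\,e^{2V}\,\nabla_\theta\cdot\big(e^{-2V}\nabla_\varphi g\big)\;}
\end{equation}

Since $\nabla_\varphi=J^{-1}\nabla_\theta$, the diffusion matrix of $L$ in the coordinates $\theta$ is $J^{-1}$. Its drift is $L\theta_a$. The third derivatives of $S$ are symmetric, so $\nabla_\varphi^2\theta_a=\partial J^{-1}/\partial\varphi_a$, and Eq.~\eqref{eq:gen} gives
\[
L\theta_a=\frac12\tr\Big(J\frac{\partial J^{-1}}{\partial\varphi_a}\Big)-\frac{\partial V}{\partial\varphi_a}=-\frac{\partial}{\partial\varphi_a}\Big[\frac12\log\det J+V\Big]=A_a .
\]
Thus $L$ is the generator of Eq.~\eqref{eq:sde}. Convergence of generators implies convergence of the stopped processes (see Appendix~\ref{appA}), which proves (b).

For (c), write the density of $\theta$ as $p=h\rho$. By Eq.~\eqref{eq:div}, $L$ is symmetric with respect to $\rho\,d\theta$, so the Fokker-Planck equation is
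\begin{equation}
\label{eq:fp}
\partial_\tau p=\tfrac12\nabla_\theta\cdot\big(\rho J^{-1}\nabla_\theta h\big),\qquad\text{that is,}\qquad\partial_\tau h=Lh .
\end{equation}
The current $-\frac12\rho J^{-1}\nabla_\theta h$ vanishes exactly when $h$ is constant. This is Eq.~\eqref{eq:pst}.

Relaxation follows from the same formula. The no flux (Neumann) condition means that $-L$ is the nonnegative self-adjoint operator on $L^2(\rho)$ associated with the form
\[
\mathcal E(h)=\frac12\int\nabla_\theta h\cdot J^{-1}\nabla_\theta h\;\rho\,d\theta ,
\]
defined on all $h\in L^2(\rho)$ for which it is finite. By the spectral theorem, $h_\tau=e^{\tau L}h_0$ converges in $L^2(\rho)$ to the projection of $h_0$ on $\{\mathcal E=0\}$, the space of constants that belong to $L^2(\rho)$. If $\rho$ is integrable, this projection is $c$, and the Cauchy-Schwarz inequality gives
\[
\int|p_\tau-p_{st}|\,d\theta\le c^{-1/2}\,\|h_\tau-c\|_{L^2(\rho)}\to0 .
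\]
Otherwise the projection is $0$, and the same inequality gives $\int_Bp_\tau\,d\theta\to0$ for every bounded $B$. A start from a single point has $h_\tau\in L^2(\rho)$ for $\tau>0$ (see Appendix~\ref{appB}), and a general initial distribution follows by dominated convergence. This proves (c).

\textit{\textbf{Discussion}}--.
The two identities explain the shape of Eq.~\eqref{eq:pst}. The covariance of the sampling noise is also the Jacobian of $\theta\mapsto\varphi$, so noise alone carries no current when the density is flat in $\theta$. The prior and the external data shift $\varphi$ by an amount of order $1/M$ per step. This is the order of the variance of the noise, so their effect survives as $M\to\infty$. The exponent $2$ is the inverse of the $\frac12$ in Taylor's formula. The term $\log\det J$ appears only when the drift is written in the coordinates $\theta$.

The entropy loss is equally direct: for $V=0$, Eq.~\eqref{eq:div} gives $LS=-\frac12\nabla_\theta\cdot\theta=-D/2$, valid until the boundary of $K$ is reached. (The rate $D$ quoted in~\cite{JMR} omits the $\frac12$ of It\^o's formula.)

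The proofs of (b) and (c) use the finiteness of $\mathcal S$ only through Eq.~\eqref{eq:mom} and the finiteness of $Z$ and $V$. They therefore cover the Poisson example of~\cite{JMR} with no separate calculation. With external data of mean $\vartheta_0$ and $p_0\propto\exp(-\lambda e^\theta)$, we have $V=(m+\lambda)e^\theta-m\vartheta_0\theta$ up to a constant. For $m>0$ the stationary law of $e^\theta$ is thus a Gamma distribution with shape $2m\vartheta_0$ and rate $2(m+\lambda)$.

Finally, (b) and (c) take $M\to\infty$ before $t\to\infty$, as in~\cite{JMR}, while a simulation runs for a long time at fixed $M$. Appendix~\ref{appC} shows that the two orders can disagree for an irregular prior, and that they agree for ML, ridge and Lasso estimation.

\appendix

\section{From the generator to the trajectories}
\label{appA}

We use the following theorem of Stroock and Varadhan~\cite{SV}. Let $\tilde L$ be the generator of an It\^o equation on $\mathbb R^D$ with bounded Lipschitz coefficients. Suppose that Markov kernels $P_M$ satisfy $M(P_Mg-g)\to\tilde Lg$ uniformly on compact sets, for every $g\in C_c^\infty$. Then the chains with time step $1/M$ converge in law to the diffusion with the same starting point. The Lipschitz condition can be replaced by continuity together with uniqueness in law.

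Given a ball, take $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on a larger ball, and take $\kappa$ for the support of $\chi$. Modify the chain so that it attempts a step with probability $\chi^2(\theta)$ and rejects it if $|\xi|>\kappa/2$. By Eq.~\eqref{eq:gen}, its generators converge to $\chi^2L$. The noise coefficient $\chi J^{-1/2}$ of this operator is Lipschitz. Its drift $\chi^2A$ is the noise coefficient times a bounded field, so uniqueness in law holds by Girsanov's theorem. The modified chain therefore converges.

Over $O(M)$ steps, the modified and original chains agree until they leave the ball, except with probability $O(1/M)$. A nondegenerate diffusion crosses a sphere as soon as it touches it, so stopping at the exit time is almost surely continuous under the limit law. This gives (b).

\textbf{The Lasso.} With a Lasso term, Eqs.~\eqref{eq:step} and~\eqref{eq:taylor} hold with the derivative of $|\theta_a|$ at $0$ replaced by some number in $[-1,1]$. For the modified chain and smooth $g$ we thus have, uniformly,
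\begin{equation}
\label{eq:lasso}
M(P_Mg-g)=\chi^2\big[\tfrac12\tr(J^{-1}\nabla_\theta^2g)+A_M\cdot\nabla_\theta g\big]+o(1).
\end{equation}
Here $A_M$ is uniformly bounded on the support of $\chi$, and converges there to $A$ uniformly outside the slabs $|\theta_a|<\delta$, for each $\delta>0$. The steps have mean $O(1/M)$ and fourth moment $O(M^{-2})$, so the interpolated chains are tight by Kolmogorov's criterion.

Take $g=k(\theta_a)$, where $k(0)=k'(0)=0$ and $k''$ is smooth and lies between the indicators of $[-\delta,\delta]$ and $[-2\delta,2\delta]$. Both $k$ and $k'$ are $O(\delta)$ on the bounded range of the chain. Summing Eq.~\eqref{eq:lasso} along the chain shows that the mean rescaled time spent in the slab up to time $\tau$, weighted by $\chi^2$, is at most $C\delta+o(1)$. By lower semicontinuity, the bound $C\delta$ holds for any limit process. Replacing the drift by a bounded continuous field equal to $A$ outside the slabs therefore costs $O(\delta)$, both before and after the limit. Letting $\delta\to0$, every limit solves the martingale problem for $\chi^2L$, whose solution is unique as before. The proof of (c) needs no change.

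\section{From the generator to the densities}
\label{appB}

The form $\mathcal E$ is closed because $\rho$ and $J$ are continuous and positive. It does not increase when $h$ is truncated to $[0,1]$, so $e^{\tau L}$ preserves the bounds $0\le h\le1$~\cite{davies}.

For $g\in L^2(\rho)$, the function $w=e^{\tau L}g$ is a weak solution of $\partial_\tau w=Lw$, an equation with smooth positive definite leading coefficients and locally bounded drift. We use interior regularity for such equations~\cite{LSU}. For $\tau>0$, $w$ is continuous and is bounded at each point by a constant times its $L^2$ norm in a space-time neighborhood. Its derivatives $\partial_\tau w$ and $\nabla_\theta^2w$ are locally in $L^r$ for all $r<\infty$. If $g\in C_c^\infty$, then $w$ is continuous up to $\tau=0$.

In particular $|w(\tau,\theta_0)|\le C\|g\|_{L^2(\rho)}$ for fixed $\tau>0$ and $\theta_0$. Hence $w(\tau,\theta_0)=\int g\,h_\tau\rho\,d\theta$ for some nonnegative $h_\tau\in L^2(\rho)$, and $h_{\tau+\sigma}=e^{\sigma L}h_\tau$. The density $h_\tau\rho$ is the solution of Eq.~\eqref{eq:fp} started at $\theta_0$. If $\rho$ is integrable, it has mass $1$ because $e^{\tau L}1=1$.

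Suppose now that the solution of Eq.~\eqref{eq:sde} does not explode, and let $g\in C_c^\infty$. It\^o's formula holds for functions with the regularity of $w$~\cite{krylov}, and shows that $\sigma\mapsto w(\tau-\sigma,\theta_\sigma)$ is a bounded local martingale. So $\av{g(\theta_\tau)}=w(\tau,\theta_0)$, and $h_\tau\rho$ is the density of $\theta_\tau$.

\section{The long run at finite $M$}
\label{appC}

This appendix goes beyond~\cite{JMR} and is not used in the proof of (a)--(c).

For a general prior, the limits $t\to\infty$ and $M\to\infty$ cannot be exchanged. Take $\phi\in\{0,1\}$, $m=0$ and a smooth density $0<p_0<1$ that vanishes at $+\infty$ and has narrow peaks whose heights tend to $1$ as $\theta\to-\infty$. Then $\rho=p_0^2$ is integrable. Yet for every $M$ a sample of zeros eventually occurs, and it sends the estimate to $-\infty$ for good. Log-concavity rules this out.

\emph{Let $u=0$, or let $p_0$ be a log-concave probability density, and suppose that $\rho$ is integrable. If $\pi_M$ is any stationary law of the retraining chain, then $\pi_M\to p_{st}$ weakly as $M\to\infty$.}

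The chain has finitely many states, so its long-run histogram is such a $\pi_M$. We view these laws on the compact set $K$ and show that any limit point $\pi$ equals $p_{st}$. The last step adapts the transport argument of Cordero-Erausquin~\cite{CE}, in the form that Ahn and Chewi~\cite{ahn} used for mirror Langevin sampling.

\textbf{A bound up to the boundary.} Put $n=M+m$ and $R=-u\log p_0$. Both $R$ and $V$ are convex and bounded below. Let $G=g+S$, where $g$ is a smooth convex function of $\varphi\in\mathbb R^D$. Denote by $\hat p$ the empirical distribution of the $n$ data points, by $x$ the mean of $\phi$ under $\hat p$, and by $\bar p=(Mf+mq)/n$ the average of $\hat p$.

Write $H$ for the entropy of a distribution. We have $\av{\KL(\hat p|\bar p)}\le\sum_s{\rm Var}\,\hat p(s)/\bar p(s)\le|\mathcal S|/n$. Maximality of $S$ and Gibbs' inequality then give
\[
\av{S(x)}\ge\av{H(\hat p)}\ge H(\bar p)-\frac{|\mathcal S|}n\ge\frac MnS(\varphi)-\frac mn\sum_sq(s)\log\bar p(s)-\frac{|\mathcal S|}n .
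\]
Jensen's inequality gives $\av{g(x)}\ge g(\varphi)-C/n$. If $u=0$, then $\varphi'=x$. If $u=1$, then $r=n(x-\varphi')$ is a subgradient of $R$ at $\theta'$, and the convexity of $g$, $-S$ and $R$ gives
\[
n[G(\varphi')-G(x)]\ge[\theta'-\nabla_\varphi g(x)]\cdot r\ge R(\theta')-R(\nabla_\varphi g(x))\ge R(\theta')-C .
\]
Adding these bounds, we find at every state
\begin{equation}
\label{eq:lower}
\Lambda_M\equiv n\av{G(\varphi')-G(\varphi)}\ge\av{R(\theta')}-m\sum_sq(s)\log\bar p(s)-C .
\end{equation}
Stationarity gives $\int\Lambda_M\,d\pi_M=0$.

\textbf{No mass escapes.} If $u=1$, it follows that $\int R\,d\pi_M\le C$, and $R\to\infty$ as $|\theta|\to\infty$. If $u=0$, integrability of $\rho$ forces $m\ge1$. For each facet of $K$ it also forces some $s$ with $q(s)>0$ to have $\phi(s)$ off that facet, since otherwise $V$ would be nonincreasing along the outward normal. Markov's inequality gives $\bar p(s)\le C(\ell+1/n)$, where $\ell$ is the distance from $\varphi$ to the hyperplane of the facet. So $-\int\log(\ell+1/n)\,d\pi_M\le C$. In both cases $\pi(\partial K)=0$.

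\textbf{The limit has a density.} Let $\zeta\ge0$ be smooth and supported in a fixed compact subset of the interior of $K$. Outside its support, $\av{\zeta(\varphi')}-\zeta(\varphi)\ge0$. Stationarity and Eq.~\eqref{eq:taylor} therefore give $\int\tr(J\nabla_\varphi^2\zeta)\,d\pi\le C\sup|\nabla_\varphi\zeta|$. A positive measure that satisfies this inequality for all such $\zeta$, with $J$ continuous and positive definite, is absolutely continuous~\cite{BKR}.

In particular $\pi$ gives no mass to the hyperplanes $\theta_a=0$, away from which $\Lambda_M\to LG$ locally uniformly. Since $\Lambda_M\ge-C$ by Eq.~\eqref{eq:lower}, Fatou's lemma gives $\int LG\,d\pi\le0$. With $T=\nabla_\varphi g$ we have $2LG=\tr(J\nabla_\varphi^2g)-D+2\nabla_\theta V\cdot(\theta-T)$, so the convexity of $V$ yields
\begin{equation}
\label{eq:ineq}
\int\big[\tr(J\nabla_\varphi^2g)-D+2V(\theta)-2V(T)\big]\,d\pi\le0 .
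\end{equation}
By mollification and Fatou's lemma, this holds for every convex Lipschitz $g$, with its almost everywhere Hessian.

\textbf{Identifying the limit.} Let $k$ be bounded and continuous, let $z=\int e^kp_{st}\,d\theta$, and let $B$ be a ball. Let $\mu$ be the density of $\varphi$ when $\theta$ has density $e^kp_{st}/z$, and let $\nu$ be $p_{st}$ conditioned on $B$. The theorem of Brenier and McCann~\cite{villani} gives, for any two densities of bounded support, a convex Lipschitz $g$ with $\mu=\nu(\nabla_\varphi g)\det\nabla_\varphi^2g$ at $\mu$-almost every point. Here this reads
\[
\log\det(J\nabla_\varphi^2g)+2V(\theta)-2V(T)=k-\log z+\log p_{st}(B).
\]
The matrix $J\nabla_\varphi^2g$ has positive eigenvalues, so its log determinant is at most its trace minus $D$. Inserting this in Eq.~\eqref{eq:ineq} and letting $B$ grow, we obtain
\[
\int k\,d\pi\le\log\int e^kp_{st}\,d\theta .
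\]
Replacing $k$ by $\pm\epsilon k$ and letting $\epsilon\to0$ gives $\int k\,d\pi=\int k\,p_{st}\,d\theta$. Hence $\pi=p_{st}$.

\end{document}
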